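# A Short Proof of M-Stationarity for Limits of the Kanzow–Schwartz Regularization under MPEC-CPLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization method of Kanzow and Schwartz [*SIAM Journal on Optimization* 23, 2013, pp. 770–798] approximates a mathematical program with complementarity constraints by smooth nonlinear programs. Their main theorem says that a limit of KKT points of these programs, as the regularization parameter tends to zero, is M-stationary if it satisfies MPEC-CPLD. We give a short, self-contained proof under the same assumptions. The proof uses the KKT conditions at one sufficiently late iterate, and uses them only to select constraints and signs. No sequence of multipliers has to be constructed, bounded, or followed to its limit.

**Key Words:** Complementarity constraints, regularization, M-stationarity, constant positive linear dependence, Carathéodory's lemma.

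## 1 Introduction

This note deals with the optimization problem

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g_i(x)\le 0 && (i=1,\dots,m),\\
& h_i(x)=0 && (i=1,\dots,p),\\
& G_i(x)\ge 0,\ \ H_i(x)\ge 0,\ \ G_i(x)H_i(x)=0 && (i=1,\dots,q),
\end{aligned}
\tag{1}
$$

in which all functions map $\mathbb R^n$ to $\mathbb R$ and are continuously differentiable. It is known as a mathematical program with complementarity (or equilibrium) constraints, abbreviated MPEC. The last line of (1) defeats most classical constraint qualifications. Regularization methods therefore relax it by means of a parameter $t>0$ and then drive $t$ to zero.

Under suitable constraint qualifications, the method of Scholtes [13] produces C-stationary limits. Kadrani, Dussault, and Benchakroun [5] obtained the stronger property of M-stationarity for their method under a linear independence condition, MPEC-LICQ. Kanzow and Schwartz [7] proposed a regularization for which the much weaker condition MPEC-CPLD suffices. This result, [7, Theorem 4.1], is our subject. The closest arguments known to us are these:

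- The original proof [7] follows the approach of Qi and Wei [11] to nonlinear programs. It modifies the multipliers of every iterate by a Carathéodory-type lemma, proves by contradiction that they are bounded, and examines the signs of a limit. See [4] for related results on other regularizations.
- Ramos [12] and Andreani, Haeser, Secchin, and Silva [2] work with sequential optimality conditions. On this route one verifies an asymptotic form of M-stationarity, and shows separately that the constraint qualification makes it exact. This allows weaker constraint qualifications. Under MPEC-CPLD, the analysis of multiplier sequences moves into the second step.
- Lämmel and Shikhman [9, Theorem 3.1] prove convergence for a disjunctive description of the same regularization. They also pass to the limit in the multipliers, and they assume MPEC-LICQ.

Our aim is to prove the theorem without a sequence of multipliers. M-stationarity only restricts which constraints carry a multiplier, and with which signs. There are finitely many such choices, so a single late iterate can supply one that also works at the limit. The proof requires two elementary facts about vectors, both proved below.

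The ingredients are classical. The pairing of Carathéodory's lemma with CPLD goes back to [11]; see also [1, Section 4] for this technique. Showing that the coefficient of $\nabla f$ in a Fritz John relation is positive is the argument of Mangasarian and Fromovitz [10]. Finite families of generators are used for disjunctive constraints by Xu and Ye [14], and Mangasarian–Fromovitz conditions on subfamilies of the constraints by Käming and Mehlitz [6]. What this note contributes is their arrangement into an argument at one iterate.

Section 2 contains the two facts and the definitions. Section 3 describes the regularized problem. Section 4 gives the proof and compares it with the original, and Section 5 comments on its scope.

Families of functions or vectors are always indexed, so members with different labels count as different even if they happen to coincide. For a family $S$ of functions, $\nabla S(x)$ denotes the family $(\nabla c(x))_{c\in S}$. Statement numbers in [7] refer to the preprint version.

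## 2 Preliminaries

### 2.1 Positive Dependence

A finite family of vectors is *positively dependent* if some combination of them with nonnegative coefficients, not all zero, vanishes. Otherwise it is *positively independent*. The empty family is both linearly and positively independent.

**Lemma 2.1.**

(a) (Carathéodory) *A nonnegative combination of finitely many vectors is also a nonnegative combination of a linearly independent subfamily.*

(b) *For $r\ge1$, the positively independent tuples $(v_1,\dots,v_r)$ form an open subset of $(\mathbb R^n)^r$.*

*Proof.* (a) Take a representation $\sum_j\alpha_jv_j$ with all $\alpha_j>0$ and with as few terms as possible. If these $v_j$ were linearly dependent, we would have $\sum_j\beta_jv_j=0$ with some $\beta_j>0$. Replacing $\alpha$ by $\alpha-s\beta$, where $s=\min\{\alpha_j/\beta_j\mid\beta_j>0\}$, would give a nonnegative representation with fewer nonzero terms.

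(b) For a positively independent tuple, the function $\alpha\mapsto\|\sum_j\alpha_jv_j\|$ has a minimum $\varepsilon>0$ on the simplex $\{\alpha\ge0\mid\sum_j\alpha_j=1\}$. It stays positive there if each $v_j$ is moved by less than $\varepsilon$. $\square$

### 2.2 Stationarity and CPLD for MPECs

Let $x^*$ be feasible for (1), and put $I_{00}:=\{i\mid G_i(x^*)=H_i(x^*)=0\}$.

**Definition 2.2.** Consider multipliers $\lambda\in\mathbb R^m$, $\mu\in\mathbb R^p$, $\gamma,\nu\in\mathbb R^q$ with

$$
\nabla f(x^*)+\sum_{i=1}^m\lambda_i\nabla g_i(x^*)+\sum_{i=1}^p\mu_i\nabla h_i(x^*)-\sum_{i=1}^q\gamma_i\nabla G_i(x^*)-\sum_{i=1}^q\nu_i\nabla H_i(x^*)=0,
\tag{2}
$$

$$
\lambda_i\ge0,\quad \lambda_ig_i(x^*)=0,\quad \gamma_iG_i(x^*)=0,\quad \nu_iH_i(x^*)=0\qquad\text{for all } i.
\tag{3}
$$

The point $x^*$ is

(a) *M-stationary* if such multipliers exist with $\gamma_i\nu_i=0$ or $\gamma_i,\nu_i>0$ for each $i\in I_{00}$;

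(b) *strongly stationary* if such multipliers exist with $\gamma_i,\nu_i\ge0$ for each $i\in I_{00}$.

The next condition comes from [3] and is the one assumed in [7].

**Definition 2.3.** *MPEC-CPLD* holds at $x^*$ if every selection from those functions $g_i,h_i,G_i,H_i$ that vanish at $x^*$ has the following property. If a nontrivial linear combination of the selected gradients at $x^*$ is zero, with nonnegative coefficients for the $\nabla g_i(x^*)$, then the selected gradients are linearly dependent at every point of some neighbourhood of $x^*$.

It is convenient to attach the signs to the functions instead of the coefficients. Let

$$
\mathcal C:=\{g_i\}_{i\le m}\cup\{+h_i,-h_i\}_{i\le p}\cup\{+G_i,-G_i,+H_i,-H_i\}_{i\le q},
\qquad
\mathcal C^*:=\{c\in\mathcal C\mid c(x^*)=0\}.
$$

Under MPEC-CPLD, every $S\subseteq\mathcal C^*$ satisfies

$$
\nabla S(x^*)\text{ positively dependent}\ \Longrightarrow\ \nabla S(x)\text{ linearly dependent for all }x\text{ near }x^*.
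\tag{4}
$$

Indeed, if $S$ contains a function with both signs, the conclusion is trivial. Otherwise, move the signs into the coefficients and apply Definition 2.3.

## 3 Regularization

The method of [7] uses the function

$$
\varphi(a,b):=\begin{cases}ab,& a+b\ge0,\\ -\tfrac12(a^2+b^2),& a+b<0.\end{cases}
$$

It is continuously differentiable, since the two branches and their gradients agree on the line $a+b=0$. With $\Phi_i(x;t):=\varphi(G_i(x)-t,H_i(x)-t)$, the regularized problem NLP($t$) is

$$
\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad -G(x)\le0,\quad -H(x)\le0,\quad \Phi(x;t)\le0 .
$$

A feasible point $x$ is a *KKT point* if $-\nabla f(x)$ is a nonnegative combination of the vectors $\pm\nabla h_i(x)$ and the gradients of the active inequality constraints. We will not need names for the coefficients.

Since $\varphi(a,b)>0$ for $a,b>0$, every feasible point of NLP($t$) satisfies

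$$
0\le\min\{G_i(x),H_i(x)\}\le t\qquad(i=1,\dots,q).
\tag{5}
$$

The second branch of $\varphi$ is negative. Hence $\varphi(a,b)=0$ forces $a,b\ge0$, $ab=0$, and $\nabla\varphi(a,b)=(b,a)^T$. The gradient of an active constraint $\Phi_i$ is therefore

$$
\nabla\Phi_i(x;t)=\begin{cases}
(H_i(x)-t)\,\nabla G_i(x), & G_i(x)=t<H_i(x),\\
(G_i(x)-t)\,\nabla H_i(x), & H_i(x)=t<G_i(x),\\
0, & G_i(x)=H_i(x)=t.
\end{cases}
$$

Accordingly, let $\mathcal A(x;t)\subseteq\mathcal C$ consist of

$$
\begin{array}{llll}
g_i & \text{if } g_i(x)=0, & \quad \pm h_i & \text{for all } i,\\
-G_i & \text{if } G_i(x)=0, & \quad +G_i & \text{if } G_i(x)=t<H_i(x),\\
-H_i & \text{if } H_i(x)=0, & \quad +H_i & \text{if } H_i(x)=t<G_i(x).
\end{array}
\tag{6}
$$

At a KKT point $x$ of NLP($t$), the vector $-\nabla f(x)$ is then a nonnegative combination of the gradients $\nabla c(x)$, $c\in\mathcal A(x;t)$.

## 4 Convergence Properties

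### 4.1 Stationarity of the Limit

**Theorem 4.1** (Kanzow and Schwartz [7, Theorem 4.1]). *Suppose that $t_k\downarrow0$, that $x^k$ is a KKT point of NLP($t_k$) for each $k$, and that $x^k\to x^*$. Then $x^*$ is feasible for (1), and it is M-stationary provided that it satisfies MPEC-CPLD.*

*Proof.* Feasibility follows from (5) and continuity. For each fixed $S\subseteq\mathcal C^*$, the following statements hold for all large $k$:

(i) $\mathcal A(x^k;t_k)\subseteq\mathcal C^*$.

(ii) If $(\nabla f(x^*),\nabla S(x^*))$ is positively independent, then so is $(\nabla f(x^k),\nabla S(x^k))$.

(iii) If $\nabla S(x^*)$ is positively dependent, then $\nabla S(x^k)$ is linearly dependent.

Statement (i) holds because every member of $\mathcal A(x^k;t_k)$ has the value $0$ or $t_k$ at $x^k$, whereas $c(x^*)\neq0$ implies $|c(x^k)|>t_k$ for large $k$. Statement (ii) is Lemma 2.1(b), and (iii) is (4). There are only finitely many $S$, so we can **fix one $k$** for which (i)–(iii) hold for all $S\subseteq\mathcal C^*$.

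Since $x^k$ is a KKT point, Lemma 2.1(a) gives a family $S\subseteq\mathcal A(x^k;t_k)\subseteq\mathcal C^*$ such that $\nabla S(x^k)$ is linearly independent and has $-\nabla f(x^k)$ as a nonnegative combination. In particular, $(\nabla f(x^k),\nabla S(x^k))$ is positively dependent. By (ii), there are $\alpha_0\ge0$ and $\alpha_c\ge0$, not all zero, with

$$
\alpha_0\nabla f(x^*)+\sum_{c\in S}\alpha_c\nabla c(x^*)=0 .
$$

By (iii), $\nabla S(x^*)$ is positively independent. Thus $\alpha_0>0$, and we scale to $\alpha_0=1$. Put $\alpha_c:=0$ for $c\in\mathcal C\setminus S$, and

$$
\lambda_i:=\alpha_{g_i},\qquad \mu_i:=\alpha_{+h_i}-\alpha_{-h_i},\qquad \gamma_i:=\alpha_{-G_i}-\alpha_{+G_i},\qquad \nu_i:=\alpha_{-H_i}-\alpha_{+H_i}.
$$

Then (2) holds, and (3) follows from $S\subseteq\mathcal C^*$.

If $\gamma_i<0$, then $+G_i\in S$, so $H_i(x^k)>t_k$. By (6), neither $+H_i$ nor $-H_i$ lies in $S$, and hence $\nu_i=0$. In the same way, $\nu_i<0$ implies $\gamma_i=0$. So $\gamma_i\nu_i\ne0$ is possible only when both factors are positive, and $x^*$ is M-stationary. $\square$

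The proof also yields the companion result on strong stationarity.

**Corollary 4.2.** *Assume the hypotheses of Theorem 4.1, including MPEC-CPLD. Suppose that, for infinitely many $k$, no index $i\in I_{00}$ satisfies $G_i(x^k)=t_k<H_i(x^k)$ or $H_i(x^k)=t_k<G_i(x^k)$. Then $x^*$ is strongly stationary.*

*Proof.* Any sufficiently large $k$ can be used in the preceding proof, so choose one with the stated property. For $i\in I_{00}$, neither $+G_i$ nor $+H_i$ lies in $S$. Hence $\gamma_i,\nu_i\ge0$. $\square$

This contains [7, Theorem 4.3]. The asymptotic weak nondegeneracy assumed there requires, for large $k$, that $H_i(x^k)/G_i(x^k)\le1$ for every $i\in I_{00}$ with $G_i(x^k)=t_k<H_i(x^k)$, and likewise with $G$ and $H$ interchanged. That is the same as requiring that no such index exists.

### 4.2 Comparison with the Original Proof

Both proofs compute $\nabla\Phi_i$, use Carathéodory's lemma, and use the fact that $+G_i$ excludes $\pm H_i$ in (6). The following steps of [7] are no longer needed.

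- **The multiplier sequence.** In [7], the multiplier of $\Phi_i$ is split and rescaled, and a vector with six blocks is reduced at every iterate. Here one reduction is made at one point, and its coefficients are discarded. Only the family $S$ is kept.
- **The boundedness argument.** In [7], the sequence is assumed to be unbounded, normalized, and followed along a subsequence to a contradiction. Here MPEC-CPLD only has to show that the single number $\alpha_0$ is nonzero.
- **The second limit.** In [7], another subsequence provides the multipliers at $x^*$. Their supports are traced back to the iterates, to show that the merged multipliers are well defined and correctly signed. Here the permitted signs are fixed by $S$ before the multipliers are found.

These steps have not been moved into a cited result, as no result from the literature is invoked in the proof. Compactness is used once, for the minimum over a simplex in Lemma 2.1(b). The intermediate stationarity concepts and cone-continuity conditions of [2, 12] are not needed either.

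## 5 Final Remarks

We have proved the main theorem of [7] with its original hypotheses: continuously differentiable data, a convergent sequence of exact KKT points, and MPEC-CPLD at the limit. The theorem is due to Kanzow and Schwartz, and only the shorter argument is offered here.

We do not recover the extensions to weaker constraint qualifications in [2, 12]. Nor do we treat general approximate KKT points, for which M-stationarity of the limit can fail [8]. The proof shows where exactness enters: exact complementary slackness is what confines the gradients in the KKT equation to the list (6).
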